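# A Short Proof of a Multiple Critical Point Theorem on Closed Convex Sets

Claude

*Autonomous unpublished manuscript*

Let $\Phi$ be a locally Lipschitz continuous functional on a Banach space, satisfying a weighted Palais-Smale condition on a closed convex set $C$. Suppose $x_0$ is a local minimizer of $\Phi|_C$ and $\Phi(x_1)\le\Phi(x_0)$ at some other point $x_1\in C$. Marano and Mosconi showed that either $\Phi$ has a critical point on $C$ above the level $\Phi(x_0)$, or every small sphere around $x_0$ contains a local minimizer of $\Phi|_C$ at that level. We give a short proof in which both alternatives come from iterating a continuous descent map. It uses no deformation theorem, differential equation, variational principle, or mountain pass theorem.

*Keywords:* Multiple critical points, locally Lipschitz functional, closed convex set, descent map

*Mathematics Subject Classification:* 58E05, 49J52

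## 1. Introduction

The paper [18] by Marano and Mosconi studies critical points of non-smooth functionals under a convex constraint. This note gives a simpler proof of its multiplicity theorem [18, Theorem 3.6], with the same hypotheses and conclusion.

The setting consists of a real Banach space $X$, a closed convex set $C\subseteq X$, and a locally Lipschitz continuous $\Phi:X\to\mathbb R$ that satisfies a weighted Palais-Smale condition on $C$. Given a local minimizer $x_0$ of $\Phi|_C$ and a second point of $C$ where $\Phi$ is no larger, Theorem 3.3 below provides either a higher critical point on $C$, or local minimizers at the level $\Phi(x_0)$ on all small spheres around $x_0$. Smooth forerunners are due to de Figueiredo-Solimini [9] and Pucci-Serrin [19].

The proof in [18] has two separate parts. Zhong's weighted form [20] of Ekeland's principle, with a sum rule for sub-differentials, handles the spheres. The higher critical point comes from a minimax theorem imported from [17]. Theorems of this last kind are usually proved in one of two ways.

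- One integrates a locally Lipschitz pseudo-gradient field and shows that its flow lowers a whole sublevel set by a definite amount [1, 5, 14]. The metric theory [8, 7] builds the deformation without a differential equation, and treats the weight by a change of metric.
- One applies Ekeland's principle to a maximum functional on a space of paths, and then perturbs the resulting path along its set of maxima [13, 3]. A Cerami weight is accommodated through a geodesic distance; see, e.g., [15].

We replace both parts by Lemma 3.2. It constructs a map $T(x)=x+\tau(x)v(x)$, where $v$ is a continuous descent direction and the step $\tau$ is the distance to the set where descent fails. Convexity keeps $T(x)$ in $C$, and a Riemann sum takes care of the weight. Since we follow only one orbit at a time, no uniform lowering of a set or path is required. If $\Phi$ stays above $\Phi(x_0)$ by a fixed amount on a sphere, some orbit starting on a segment across that sphere never falls below this barrier. Otherwise, orbits starting at low points of the sphere hardly move.

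The ingredients have precedents. The construction of $v$ is the usual pseudo-gradient one, without the Lipschitz requirement. Iterating a local deformation with a continuous step occurs in Corvellec-Degiovanni-Marzocchi [8]. The convergence of orbits is a weighted version of the elementary, continuous case of Caristi's theorem [4]. Selecting on a path a point whose trajectory stays high is the idea of Barutello-Terracini [2], who use the gradient flow of a $C^2$ functional on a Hilbert space; cf. also [16]. Ekeland-type points are found along gradient flows in [10]. The splitting into two cases is that of [9, 18]. Our contribution is to combine these ideas in one short lemma that covers non-smoothness, the constraint, the weight, and both alternatives.

## 2. Preliminaries

Let $(X,\|\cdot\|)$ be a real Banach space. We write $B_\rho(x)$ for the open ball of center $x$ and radius $\rho$, $\partial B_\rho(x)$ for its boundary, and $[x,z]$ for the segment joining $x$ and $z$. For a locally Lipschitz continuous $\Phi:X\to\mathbb R$, put
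$$\Phi^0(x;v):=\limsup_{y\to x,\ t\to0^+}\frac{\Phi(y+tv)-\Phi(y)}{t},$$
$$\partial\Phi(x):=\{x^*\in X^*:\ \langle x^*,v\rangle\le\Phi^0(x;v)\ \ \forall\,v\in X\}.$$
The only results we quote are the following textbook facts.

(f$_1$) $\Phi^0$ is upper semi-continuous on $X\times X$ and convex in its second variable. The set $\partial\Phi(x)$ is nonempty, convex, and weak\* compact, and $\Phi^0(x;v)=\max_{x^*\in\partial\Phi(x)}\langle x^*,v\rangle$. See [6, Propositions 2.1.1–2.1.2].

(f$_2$) Let $A$ be a nonempty compact convex subset of a Hausdorff topological vector space and let $D$ be a nonempty convex set. If $f:A\times D\to\mathbb R$ is affine in each variable and continuous in the first, then $\inf_A\sup_D f=\sup_D\min_A f$. See [12].

(f$_3$) Every open cover of a metric space admits a subordinate, locally finite, continuous partition of unity. See [11, Section 5.1].

Observe also that $t\mapsto\Phi(x+tv)$ is Lipschitz continuous on compact intervals. Wherever its derivative exists, it is at most $\Phi^0(x+tv;v)$. Integration therefore gives, for $s>0$ and $\alpha\in\mathbb R$,
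$$\Phi^0(x+tv;v)\le-\alpha\quad\forall\,t\in[0,s)\quad\Longrightarrow\quad\Phi(x+sv)\le\Phi(x)-\alpha s.\tag{1}$$

## 3. The multiple critical point theorem

Fix a nonempty closed convex set $C\subseteq X$ and a locally Lipschitz continuous $\Phi:X\to\mathbb R$. As in [14, 18], a point $x\in C$ is called *critical for $\Phi$ on $C$* when the nonnegative number
$$m_C(x):=\inf_{x^*\in\partial\Phi(x)}\ \sup_{z\in C\cap B_1(x)}\langle x^*,x-z\rangle$$
vanishes. The next properties of $m_C$ are known (cf. [14, 17, 18]), and we include their proof.

**Lemma 3.1.** *For every $x\in C$,*
$$m_C(x)=\sup_{z\in C\cap B_1(x)}\big(-\Phi^0(x;z-x)\big).\tag{2}$$
*The function $m_C$ is lower semi-continuous and vanishes at local minimizers of $\Phi|_C$.*

**Proof.** Exchange the infimum and the supremum by (f$_2$), and use (f$_1$). This gives (2). For fixed $z\in C$ and $\alpha\in\mathbb R$, the conditions $\|z-x\|<1$ and $-\Phi^0(x;z-x)>\alpha$ are open in $x$, so $m_C$ is lower semi-continuous. At a local minimizer $x$ of $\Phi|_C$, convexity of $C$ gives $\Phi^0(x;z-x)\ge0$ for all $z\in C$, whence $m_C(x)=0$. □

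Let $h:[0,+\infty)\to[0,+\infty)$ be continuous and non-decreasing. The weight $w:=1/(1+h)$ is then positive, continuous, and non-increasing. We assume throughout that
$$\int_0^{+\infty}w(r)\,dr=+\infty.\tag{3}$$
The compactness condition of [18] is the following.

$(\mathrm{PS})^h_{\Phi,C}$ *If $\{y_n\}\subseteq C$, the sequence $\{\Phi(y_n)\}$ is bounded, and $(1+h(\|y_n\|))\,m_C(y_n)\to0$, then $\{y_n\}$ has a convergent subsequence.*

The next lemma does not require it.

**Lemma 3.2.** *Let $\varepsilon>0$ and let*
$$U:=\{x\in C:\ \Phi(x)>0,\ \ m_C(x)>\varepsilon w(\|x\|)\}.$$
*There is a continuous map $T:C\to C$ with the following properties.*

(i$_1$) *$\Phi\circ T\le\Phi$ on $C$, and $T(x)=x$ for $x\in C\setminus U$.*

(i$_2$) *If $x\in C$ and $\Phi(x)\ge0$, then the iterates $T^k(x)$ converge to a point $y\in C\setminus U$ such that*
$$0\le\Phi(y)\le\Phi(x),\qquad\varepsilon\int_0^{\|y-x\|}w(\|x\|+s)\,ds\le\Phi(x).$$

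**Proof.** *The direction.* By (2), $U$ is the union of the sets
$$U_z:=\{x\in C:\ \Phi(x)>0,\ \ \|z-x\|<1,\ \ \Phi^0(x;z-x)<-\varepsilon w(\|x\|)\},\quad z\in C,$$
which are open in $C$. Take a partition of unity $\{\varphi_z\}$ on $U$ subordinate to this cover, as in (f$_3$), and set $v(x):=\sum_z\varphi_z(x)(z-x)$. Then $v:U\to X$ is continuous and, by convexity,
$$x+v(x)\in C,\qquad\|v(x)\|<1,\qquad\Phi^0(x;v(x))<-\varepsilon w(\|x\|)\quad\forall\,x\in U.$$

*The step.* Since $\Phi^0$ is upper semi-continuous, the set
$$G:=\{(x,t)\in U\times(-1,1):\ \Phi(x+tv(x))>0,\ \ \Phi^0(x+tv(x);v(x))<-\varepsilon w(\|x\|)\}$$
is open in $C\times\mathbb R$. It contains $U\times\{0\}$. Give $C\times\mathbb R$ the sum metric and define
$$\tau(x):=\operatorname{dist}\big((x,0),\,(C\times\mathbb R)\setminus G\big),\quad x\in C.$$
The function $\tau:C\to[0,1]$ is continuous, it is positive exactly on $U$, and $(x,t)\in G$ whenever $0\le t<\tau(x)$.

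Put $T(x):=x+\tau(x)v(x)$ on $U$ and $T(x):=x$ on $C\setminus U$. Then $T(C)\subseteq C$ and $\|T(x)-x\|\le\tau(x)$. This estimate gives continuity of $T$ at points of $C\setminus U$, while continuity on $U$ is clear. By (1) and the definition of $G$,
$$0\le\Phi(T(x))\le\Phi(x)-\varepsilon w(\|x\|)\,\tau(x)\tag{4}$$
for $x\in U$. Hence (i$_1$) holds. Note that (4) is trivially true at the remaining points of $C$ where $\Phi\ge0$.

*The orbit.* Let $\Phi(x)\ge0$. Write $p_k:=T^k(x)$ and $s_k:=\sum_{j<k}\tau(p_j)$, so that $\|p_k-x\|\le s_k$. As $w$ is non-increasing, $w(\|x\|+s)\le w(\|p_j\|)$ for all $s\ge s_j$. Thus, by (4),
$$\varepsilon\int_0^{s_k}w(\|x\|+s)\,ds\le\varepsilon\sum_{j<k}w(\|p_j\|)\,\tau(p_j)\le\Phi(x)-\Phi(p_k)\le\Phi(x).\tag{5}$$
In view of (3), the sequence $\{s_k\}$ is bounded. So $\sum_k\|p_{k+1}-p_k\|\le\sum_k\tau(p_k)<+\infty$, and $p_k$ converges to some $y\in C$. Moreover, $\tau(y)=\lim_k\tau(p_k)=0$, that is, $y\notin U$. The inequalities in (i$_2$) follow from (4) and (5) on letting $k\to+\infty$. □

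We can now prove [18, Theorem 3.6].

**Theorem 3.3.** *Assume $(\mathrm{PS})^h_{\Phi,C}$. Let $x_0\in C$ be a local minimizer of $\Phi|_C$, and let $x_1\in C\setminus\{x_0\}$ satisfy $\Phi(x_1)\le\Phi(x_0)$. Choose $R\in(0,\|x_1-x_0\|]$ such that $\Phi\ge\Phi(x_0)$ on $C\cap B_R(x_0)$. Then at least one of the following holds.*

(i$_3$) *$\Phi$ has a critical point $\hat x$ on $C$ with $\Phi(\hat x)>\Phi(x_0)$.*

(i$_4$) *For every $\rho\in(0,R)$, the set $C\cap\partial B_\rho(x_0)$ contains a local minimizer $x_\rho$ of $\Phi|_C$ with $\Phi(x_\rho)=\Phi(x_0)$.*

**Proof.** Subtracting a constant, we may suppose $\Phi(x_0)=0$. Fix $\rho\in(0,R)$ and put $S:=C\cap\partial B_\rho(x_0)$. Every connected subset of $C$ containing $x_0$ and $x_1$ meets $S$. In particular $S\ne\emptyset$, and $b:=\inf_S\Phi\in[0,+\infty)$. Let $U_n$ and $T_n$ be given by Lemma 3.2 with $\varepsilon:=1/n$. It suffices to obtain $\hat x$ when $b>0$ and $x_\rho$ when $b=0$.

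*Case $b>0$.* Fix $n$. By (i$_1$), $T_n$ fixes $x_0$ and $x_1$, so each connected set $T_n^k([x_0,x_1])$ meets $S$. Therefore the compact sets
$$\{x\in[x_0,x_1]:\ \Phi(T_n^k(x))\ge b\},\qquad k=0,1,2,\dots,$$
are nonempty. They decrease with $k$, again by (i$_1$), and hence have a common point. By (i$_2$), its orbit converges to some $y_n\notin U_n$, and
$$b\le\Phi(y_n)\le\max_{[x_0,x_1]}\Phi.$$
Since $\Phi(y_n)>0$, the relation $y_n\notin U_n$ means that
$$(1+h(\|y_n\|))\,m_C(y_n)\le\frac1n.\tag{6}$$
By $(\mathrm{PS})^h_{\Phi,C}$, a subsequence of $\{y_n\}$ converges to some $\hat x\in C$. We have $\Phi(\hat x)\ge b>0$, and $m_C(\hat x)=0$ by lower semi-continuity.

*Case $b=0$.* Pick $u_n\in S$ with $\Phi(u_n)\le1/n^2$, and let $y_n\notin U_n$ be the limit of its orbit under $T_n$. Since $\|u_n\|\le\|x_0\|+\rho$, property (i$_2$) gives
$$0\le\Phi(y_n)\le\frac1{n^2},\qquad\int_0^{\|y_n-u_n\|}w(\|x_0\|+\rho+s)\,ds\le\frac1n.$$
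Hence $\|y_n-u_n\|\to0$, and $y_n\in B_R(x_0)$ for large $n$. For such $n$, inequality (6) holds again. Indeed, if $\Phi(y_n)>0$ it follows from $y_n\notin U_n$. If $\Phi(y_n)=0$, then $y_n$ is a local minimizer of $\Phi|_C$, so $m_C(y_n)=0$.

By $(\mathrm{PS})^h_{\Phi,C}$, a subsequence of $\{y_n\}$ converges to a point $x_\rho$, which lies in $S$ and satisfies $\Phi(x_\rho)=0$. As $x_\rho\in B_R(x_0)$, it is a local minimizer of $\Phi|_C$. □

**Remark 3.4.** The condition $x_1\ne x_0$ is tacit in [18], whose proof chooses $0<\rho<\|x_1-x_0\|$. It cannot be omitted, as $\Phi(x):=x^2$ on $C:=\mathbb R$ shows.

**Remark 3.5.** The argument of the first case also proves the minimax theorem that [18, Theorem 3.3] quotes from [17]. Let $K$ be a compact metric space, let $K_0\subseteq K$ be nonempty and closed, and let $\gamma_0:K_0\to C$ be continuous. Denote by $\Gamma$ the family of continuous extensions $\gamma:K\to C$ of $\gamma_0$, which is nonempty by the Tietze-Dugundji theorem. Assume $(\mathrm{PS})^h_{\Phi,C}$ and
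$$c:=\inf_{\gamma\in\Gamma}\max_K\Phi\circ\gamma>\max_{K_0}\Phi\circ\gamma_0.$$
Normalize the right-hand side to be $0$, and choose $\gamma_n\in\Gamma$ with $\max_K\Phi\circ\gamma_n<c+1/n$. Since $T_n^k\circ\gamma_n\in\Gamma$, the compact sets $\{t\in K:\Phi(T_n^k(\gamma_n(t)))\ge c\}$ are nonempty and decrease with $k$. If $t$ lies in all of them, the orbit of $\gamma_n(t)$ converges to a point $y_n$ satisfying (6) and $c\le\Phi(y_n)<c+1/n$. A subsequence of $\{y_n\}$ then converges to a critical point of $\Phi$ on $C$ at the level $c$.
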